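\documentclass[a4paper]{article}
\usepackage{times,a4wide,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\Gc}{\mathcal{G}^c}
\newcommand{\Gp}{\mathcal{G}^\varphi}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{Leader-follower Tracking with a Passively Coupled Leader:\\ An Exact Graph Condition for Feedback Passive Agents\\ with Collocated Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies parameter varying agents which are joined to each other and to an uncontrolled leader by reciprocal passive couplings of unknown and unbounded strength. Each follower measures only its state relative to its neighbors in a directed communication graph. Suppose that the interconnection graph is connected, and that the agents are feedback passive, are actuated through the coupling port, and are not strictly passive without control. We prove that the worst-case tracking cost can be made finite if and only if one linear matrix inequality, which involves only the communication graph and the masses of the agents, is feasible. If it is, a static linear gain-scheduled protocol suffices. If it is not, every causal protocol fails, including nonlinear and adaptive ones. A spanning tree is far from sufficient. For identical agents, a directed chain with one pinned follower passes the test exactly when it has at most ten followers, a long chain needs a fixed fraction of its followers to be pinned, and all sufficiently large acyclic graphs of bounded out-degree fail.
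\end{abstract}

\section{Introduction}

A basic task of cooperative control is to determine what information the agents need in order to follow a leader. For identical stabilizable time-invariant agents which do not interact physically, the answer is classical: the communication graph must contain a spanning tree rooted at the leader; see, e.g., \cite{Li2010}.

In power networks and mechanical structures the agents also act on each other, and a leader chosen among them feels the reaction of its followers. Cheng and Ugrinovskii \cite{CU} formulated this problem for parameter varying agents, with separate graphs for interconnection and communication. They obtained a sufficient condition for guaranteed cost tracking in the form of coupled linear matrix inequalities (LMIs). Their design uses the interconnection topology and a norm bound on every coupling, as do the related designs for dynamic couplings in \cite{CUW,CU2}. For known couplings, separate necessary and sufficient conditions are given in \cite{Turan}.

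Physical couplings often have a structure which norm bounds ignore. The springs and dampers in the example of \cite{CU} exert equal and opposite forces and cannot generate energy. One would like a single protocol which works for all such couplings, whatever their strength and location. Passivity is the natural tool for this purpose \cite{Arcak2007,Schaft}, and under various hypotheses it is also necessary for stability in every passive environment \cite{Colgate,Khong}. However, a consensus protocol on a directed graph need not be passive \cite{Yue}. This leaves the question on which graphs \emph{some} protocol succeeds.

Our main result answers this question for feedback passive agents with collocated control which are not strictly passive on their own, and for any connected interconnection graph. Tracking from relative measurements is possible exactly when the communication edges can be weighted so that they dissipate every motion relative to the center of mass. This is a single LMI, which contains neither the agent dynamics nor the interconnection topology. When it is infeasible, no causal protocol has a finite worst-case cost. For undamped masses we prove two further statements. Delayed knowledge of all relative states in the network does not help, however short the delay, and linear protocols are already defeated by suitably placed constant springs.

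We then study the graph condition itself. Every rooted graph satisfies it if the leader outweighs the followers, so the classical spanning tree condition is recovered for a heavy leader. It also holds on rooted graphs with undirected communication among the followers. For identical agents and one-way communication the situation is very different. A chain with one pinned follower can have ten followers but not eleven, and even pinning every second follower fails in a sufficiently long chain. More generally, large networks need either a large strongly connected component or an agent observed by many others. Known scale limitations, such as \cite{Seiler,Tegling}, concern given linear controllers or bounded gains. Here the protocol may be redesigned for each network and its gains are unrestricted.

Sufficiency in the main theorem is a standard energy argument. The difficulty is necessity, because decentralized controllers can signal through the plant and nonlinear ones may outperform linear ones \cite{Wits}. We turn a dual solution of the LMI into a Gaussian motion in which the measurements of each follower are independent of its own deviation from the center of mass. The use of a Gaussian law to rule out nonlinear decisions comes from static team theory \cite{Radner,Gattami}, and the repetition of test signals in time comes from proofs of losslessness of the S-procedure \cite{MT}. The duality is of the kind used for diagonal stability \cite{BBP}, and our planar certificates resemble those behind the secant criterion \cite{AS}.

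Section~\ref{sec:problem} states the problem and the graph condition. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:example} applies them to the network of \cite{CU}, and Section~\ref{sec:concl} concludes the paper.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{Interconnection and communication graphs}

We adopt the two-graph description of \cite{CU}. Node $0$ is the leader and nodes $1,\ldots,N$ are the followers. The interconnection graph $\Gp$ is undirected, and $N_i^\varphi$ is the set of neighbors of $i$ in it. The communication graph $\Gc$ is directed, with edge set $\mathcal E^c$. An edge $(j,i)$ means that follower $i$ measures its state relative to agent $j$, and $N_i^c=\{j\colon (j,i)\in\mathcal E^c\}$. There are no self-loops and no edge enters node $0$. Follower $i$ is \emph{pinned} if $(0,i)\in\mathcal E^c$. The graph $\Gc$ is \emph{rooted} if every follower can be reached from node $0$ along a directed path.

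\subsection{Notation}

A prime denotes transposition, $|\cdot|$ is the Euclidean norm and $\mathbf E$ is expectation. Agent $i$ has a known mass $m_i>0$. We write $M=\sum_{i=0}^N m_i$ and
\[
\Z=\Big\{\zeta\in\mathbb R^{N+1}\colon \sum_{i=0}^N m_i\zeta_i=0\Big\},\qquad
\|\zeta\|_m^2=\sum_{i=0}^N m_i\zeta_i^2 .
\]
With real weights $k=(k_{ij})$ on the communication edges we associate the quadratic form
\[
\Psi_k(\zeta)=\sum_{(j,i)\in\mathcal E^c}k_{ij}\,\zeta_i(\zeta_i-\zeta_j).
\]

\subsection{Problem Formulation}

The agents obey
\begin{equation}\label{agents}
m_i\big(\dot x_i-A(\rho(t))x_i\big)=B_1u_i+B_2\sum_{j\in N_i^\varphi}f_{ij},\qquad y_i=Cx_i,\qquad i=0,\ldots,N,
\end{equation}
where $x_i\in\mathbb R^n$ and $u_0\equiv0$. Identical agents correspond to $m_i=1$. The matrix $A(\cdot)$ is continuous on a compact interval $\Gamma$. The parameter $\rho(t)\in\Gamma$ is known to all agents. It is \emph{admissible} if it is Lipschitz with a given constant $\nu>0$. We also allow $\nu=\infty$, in which case $\rho$ need only be continuous.

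The coupling forces are reciprocal, $f_{ij}=-f_{ji}$, and every edge $\{i,j\}$ of $\Gp$ is passive:
\begin{equation}\label{passive}
\int_0^t f_{ij}'(y_i-y_j)\,ds\le E_{ij}\qquad\text{for all } t .
\end{equation}
We call the left-hand side the \emph{work} of the edge. The constant $E_{ij}\ge0$ is its initially stored energy. Nothing else is assumed about the forces. For instance, $f_{ij}=\Delta_{ij}(t)C(x_j-x_i)$ satisfies (\ref{passive}) with $E_{ij}=0$ whenever $\Delta_{ij}=\Delta_{ji}$ and $\Delta_{ij}+\Delta_{ij}'\ge0$, however large $\Delta_{ij}$ is.

A \emph{protocol} is a collection of causal Borel maps
\begin{equation}\label{protocol}
u_i=\mathcal K_i\big(\rho,\ (x_j-x_i)_{j\in N_i^c}\big),\qquad i=1,\ldots,N,
\end{equation}
from continuous signals to locally square integrable signals. These maps may be nonlinear and time-varying and may have arbitrary memory. A \emph{process} is a solution of (\ref{agents}), (\ref{protocol}) on some interval $[0,T]$, with admissible $\rho$ and square integrable reciprocal forces. For a given initial state, $\Xi(E)$ is the set of processes which satisfy (\ref{passive}) on $[0,T]$ with constants whose sum over the edges is at most $E$. As in \cite{CU}, the cost is
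\[
\J=\sum_{i=1}^N\int_0^T\big((x_0-x_i)'Q(x_0-x_i)+u_i'Ru_i\big)\,dt,\qquad Q=Q'>0,\quad R=R'>0 .
\]

\begin{problem}\label{prob}
Find a protocol such that $\sup_{\Xi(E)}\J<\infty$ for every initial state and every $E\ge0$.
\end{problem}

We use two assumptions, both on a single agent. The first is an LMI form of feedback passivity; cf.~\cite{BIW}.

\begin{assumption}\label{A1}
There exist $\gamma\ge0$ and a continuously differentiable $Y(\rho)=Y(\rho)'>0$ such that on $\Gamma$
\[
YC'=B_2,\qquad AY+YA'\pm\nu\frac{dY}{d\rho}-\gamma B_1B_1'<0 .
\]
If $\nu=\infty$, then $Y$ is constant and the derivative term is omitted.
\end{assumption}

A \emph{closed motion} is a solution of $\dot\xi=A(\rho(t))\xi+B_2\phi$ on an interval $[0,h]$, with admissible $\rho$, square integrable $\phi$ and $\xi(0)=\xi(h)=0$. The second assumption is needed only for necessity. It says that the control is collocated with the couplings, and that the uncontrolled agent is not strictly passive.

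\begin{assumption}\label{A2}
$B_1=B_2D$ for some matrix $D$. For every $\varepsilon>0$ there is a closed motion with $\int_0^h|\xi|^2dt=1$ and $\int_0^h\phi'C\xi\,dt\le\varepsilon$.
\end{assumption}

\begin{remark}\label{rem:mass}
The main example is the undamped mass with a varying ground spring,
\begin{equation}\label{mass}
m_i\big(\ddot q_i+a(\rho(t))q_i\big)=u_i+\sum_{j\in N_i^\varphi}f_{ij},\qquad x_i=[q_i~~\dot q_i]',\qquad y_i=q_i+\dot q_i .
\end{equation}
Assumption~\ref{A1} holds for every $\nu\le\infty$, with $Y=\left[\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right]$ and $\gamma>2+\frac12\max_\Gamma a^2$. For constant $\rho$ and smooth $q\ne0$ supported in $(0,h)$ we have $\int\phi'C\xi\,dt=\int(aq^2-\dot q^2)\,dt$, which is negative for small $h$. Thus Assumption~\ref{A2} holds with arbitrarily short motions. A spring of stiffness $\kappa\ge0$ in parallel with a damper $d\ge0$ satisfies (\ref{passive}) with $E_{ij}=\frac12(\kappa+d)(q_i(0)-q_j(0))^2$.
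\end{remark}

We now introduce the graph condition and its dual.

\begin{definition}
The graph $\Gc$ is \emph{dissipative}, for the given masses, if there are weights $k$ such that
\begin{equation}\label{LMI}
\Psi_k(\zeta)>0\qquad\text{for all }\zeta\in\Z\setminus\{0\}.
\end{equation}
A \emph{blind configuration} is a collection of vectors $v_0,\ldots,v_N$ in a Euclidean space, not all zero, such that
\begin{equation}\label{blind}
\sum_{i=0}^Nm_iv_i=0,\qquad v_i'(v_j-v_i)=0\quad\text{for all }(j,i)\in\mathcal E^c .
\end{equation}
\end{definition}

Condition (\ref{LMI}) is an LMI of size $N$ in the variables $k_{ij}$.

\begin{lemma}\label{lem:dual}
$\Gc$ is dissipative if and only if it has no blind configuration.
\end{lemma}

\emph{Proof: } The restrictions of the forms $\Psi_k$ to $\Z$ make up a linear space. By separation, this space misses the open cone of positive definite forms if and only if it is annihilated by a nonzero matrix $X\ge0$ with range in $\Z$. Annihilation means that $X_{ii}=X_{ij}$ for all $(j,i)\in\mathcal E^c$. Writing $X_{ij}=v_i'v_j$ gives (\ref{blind}). \hfill$\Box$

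\section{The Main Results}\label{sec:main}

We first solve Problem~\ref{prob}, then strengthen the negative part for undamped masses, and finally study which graphs are dissipative. Throughout, $\bar x=M^{-1}\sum_im_ix_i$ is the center of mass and $z_i=x_i-\bar x$. Since $\sum_im_iz_i=0$, there is $c_0>0$ such that
\begin{equation}\label{equiv}
c_0\sum_{i=0}^Nm_i|z_i|^2\le\sum_{i=1}^N(x_0-x_i)'Q(x_0-x_i)\le c_0^{-1}\sum_{i=0}^Nm_i|z_i|^2 .
\end{equation}

\subsection{A necessary and sufficient condition for tracking}

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold.
\begin{enumerate}
\item[(a)] Suppose $\Gc$ is dissipative, and scale the weights in (\ref{LMI}) so that $\Psi_k(\zeta)\ge\frac\gamma2\|\zeta\|_m^2$ on $\Z$. Then the protocol
\begin{equation}\label{linear}
u_i=\sum_{j\in N_i^c}k_{ij}B_1'Y(\rho(t))^{-1}(x_j-x_i)
\end{equation}
guarantees
\[
\sup_{\Xi(E)}\J\le c\Big(\sum_{i=1}^N|x_0(0)-x_i(0)|^2+E\Big).
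\]
Neither the protocol nor the constant $c$ depends on $\Gp$.
\item[(b)] Suppose Assumption~\ref{A2} also holds, $\Gp$ is connected and $\Gc$ is not dissipative. Then $\sup_{\Xi(E)}\J=\infty$ for every protocol and every $E>0$, even from the zero initial state.
\end{enumerate}
Hence, under both assumptions and for connected $\Gp$, Problem~\ref{prob} is solvable if and only if $\Gc$ is dissipative.
\end{theorem}

\begin{remark}
The second part of Assumption~\ref{A2} cannot be dropped from (b). If Assumption~\ref{A1} holds with $\gamma=0$, the proof of (a) shows that $u\equiv0$ solves the problem on every graph.
\end{remark}

The proof of (b) needs a way to pass energy between adjacent edges while the agents hardly move.

\begin{lemma}\label{lem:transfer}
Let Assumption~\ref{A1} hold, $B_2\ne0$ and $\rho_*\in\Gamma$. There are closed motions $(\xi^{(1)},\phi^{(1)})$ and $(\xi^{(2)},\phi^{(2)})$ on $[0,1]$, with $\rho\equiv\rho_*$ and depending on a number $\omega$, and a nondecreasing function $b$ with $b(0)=0$, $b(1)=1$, such that as $\omega\to\infty$, uniformly in $t\in[0,1]$,
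\[
\xi^{(1)}(t)\to0,\qquad \xi^{(2)}(t)\to0,\qquad
\Big[\int_0^t(\phi^{(r)})'C\xi^{(s)}\Big]_{r,s=1,2}\to b(t)\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
\end{lemma}

\emph{Proof: } Since $CB_2=B_2'Y^{-1}B_2$, there is a vector $w$ with $w'CB_2w=1$. Put $\partial=d/dt$ and $A_*=A(\rho_*)$. Every smooth scalar function $\psi$ supported in $(0,1)$ gives a closed motion
\[
\xi=\mathrm{adj}(\partial I-A_*)B_2w\,\psi,\qquad \phi=\det(\partial I-A_*)\,w\,\psi .
\]
Take a smooth $\chi$ supported in $(0,1)$ with $\int\chi^2=2$. Let $\psi=\omega^{1/2-n}\chi(t)\cos(\omega t+\vartheta)$, and choose two phases $\vartheta$ so that
\begin{align*}
\xi^{(1)}&=\omega^{-1/2}\big(\chi\cos\omega t\,B_2w+O(\omega^{-1})\big), &
\phi^{(1)}&=\omega^{1/2}\big(-\chi\sin\omega t\,w+O(\omega^{-1})\big),\\
\xi^{(2)}&=\omega^{-1/2}\big(\chi\sin\omega t\,B_2w+O(\omega^{-1})\big), &
\phi^{(2)}&=\omega^{1/2}\big(\chi\cos\omega t\,w+O(\omega^{-1})\big).
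\end{align*}
The claim follows with $b(t)=\frac12\int_0^t\chi^2$. \hfill$\Box$

\medskip
\emph{Proof of Theorem~\ref{T1}: } (a) Put $P=Y(\rho(t))^{-1}$. By Assumption~\ref{A1} and compactness, $PB_2=C'$ and $\dot P+PA+A'P\le\gamma PB_1B_1'P-\epsilon_0I$ almost everywhere, for a fixed $\epsilon_0>0$. Let $f_i=\sum_jf_{ij}$ and $\bar u=M^{-1}\sum_iu_i$. Reciprocity gives $\dot{\bar x}=A\bar x+B_1\bar u$, and therefore
\begin{equation}\label{z}
m_i(\dot z_i-Az_i)=B_1(u_i-m_i\bar u)+B_2f_i .
\end{equation}
Consider $V=\sum_im_iz_i'Pz_i$ and let $\zeta_i=B_1'Pz_i$. The term with $\bar u$ does not contribute to $\dot V$, because $\sum_im_iz_i=0$. Hence
\[
\dot V\le-\epsilon_0\sum_im_i|z_i|^2+\gamma\sum_im_i|\zeta_i|^2-2\sum_{(j,i)\in\mathcal E^c}k_{ij}\zeta_i'(\zeta_i-\zeta_j)+2\sum_{\{i,j\}}f_{ij}'(y_i-y_j).
\]
Each coordinate of $(\zeta_0,\ldots,\zeta_N)$ lies in $\Z$, so the second and third terms have a nonpositive sum. By (\ref{passive}),
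\[
\epsilon_0\int_0^T\sum_im_i|z_i|^2dt\le V(0)+2E .
\]
The inputs (\ref{linear}) are bounded by a constant times $\max_i|z_i|$. Together with (\ref{equiv}) this proves (a).

\medskip
(b) Fix a protocol and numbers $E,L>0$. We construct a process in $\Xi(E)$ with $\J\ge L$.

\emph{Step 1. Bounded control energy.} Modify the protocol so that follower $i$ applies zero input from the first time at which $\int_0^tu_i'Ru_i\,ds=L$. Take a process of the modified protocol with cost at least $L$, and stop it at the first such time, if there is one. The result is a process of the original protocol with cost at least $L$. We may therefore assume that
\begin{equation}\label{budget}
\int_0^\infty u_i'Ru_i\,dt\le L\qquad\text{for all } i \text{ and all measured signals.}
\end{equation}

\emph{Step 2. Prescribing the relative motion.} Fix a spanning tree of $\Gp$, and let the other edges carry no force. Given signals $p_i$ with $\sum_im_ip_i=0$, solve $\dot z_i=Az_i+B_2p_i$, $z_i(0)=0$. Let $u_i$ be the response of the protocol to the differences $z_j-z_i$, and define
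\begin{equation}\label{force}
f_i=m_ip_i-D(u_i-m_i\bar u).
\end{equation}
As $\sum_if_i=0$, there are unique reciprocal forces on the tree with $\sum_jf_{ij}=f_i$, and they depend linearly on $(f_i)$. Solve $\dot{\bar x}=A\bar x+B_1\bar u$, $\bar x(0)=0$. By (\ref{z}), the states $x_i=\bar x+z_i$ form a process. The total power of its edges is
\begin{equation}\label{power}
\sum_{\{i,j\}}f_{ij}'(y_i-y_j)=\sum_im_ip_i'Cz_i-\sum_i(Du_i)'Cz_i .
\end{equation}
It remains to choose the $p_i$ so that (\ref{passive}) holds.

\emph{Step 3. A random motion.} Put $\bar L=2L/c_0$ and $\varepsilon=E/(4\bar L)$. Let $(\xi,\phi)$ be the closed motion of Assumption~\ref{A2}; its existence shows that $B_2\ne0$. By appending an interval of rest, we may assume that its parameter begins and ends at the same value $\rho_*$.

By Lemma~\ref{lem:dual} there is a blind configuration, which we normalize by $\sum_im_i|v_i|^2=1$. Let $\eta^1,\eta^2,\ldots$ be independent standard Gaussian vectors, and put $g_i^r=v_i'\eta^r$. Then $g^r\in\Z$ and $\mathbf E\|g^r\|_m^2=1$. For small $\delta>0$, the motion consists of $\ell=\lceil\bar L/\delta^2\rceil$ rounds. Each round has two phases, and each phase starts and ends with all $z_i=0$.

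In the \emph{probing phase} of round $r$, we replay the parameter of the closed motion and take $p_i=\delta g_i^r\phi$, so that $z_i=\delta g_i^r\xi$.

The \emph{clearing phase} moves the work done during this probing phase to one fixed tree edge $e_0$. To move an amount $\beta\in\mathbb R$ from the edge $\{i,j\}$ to the adjacent edge $\{l,j\}$, use Lemma~\ref{lem:transfer} and set
\[
m_ip_i=\phi^{(1)},\qquad m_lp_l=\beta m_j\phi^{(2)},\qquad m_jp_j=-\phi^{(1)}-\beta m_j\phi^{(2)},
\]
with all other $p$'s zero. As $\omega\to\infty$, the first term of (\ref{force}) contributes the works $-\beta b(t)$ and $\beta b(t)$ to these two edges, and nothing to the others. The work of the second term tends to zero on every edge, by (\ref{budget}) and because $z_i\to0$. These limits are uniform for bounded $\beta$ and do not depend on the past.

Any two edges of a tree are joined by a sequence of adjacent edges. Hence a fixed sequence of $N-1$ transfers collects all the probing work on $e_0$. In each transfer, $\beta$ is the sum of the probing works of some of the edges. The same $\omega$ is used throughout, so all signals are measurable functions of the $\eta^r$.

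\emph{Step 4. The protocol does no work on average.} By (\ref{power}), the total work in the probing phase of round $r$ is
\[
W_r=\delta^2\|g^r\|_m^2\int\phi'C\xi\,dt-\delta\sum_{i=1}^Ng_i^r\alpha_i^r,\qquad \alpha_i^r=\int(Du_i)'C\xi\,dt,
\]
with integrals taken over that phase. By causality, $\alpha_i^r$ is a function of $\eta^1,\ldots,\eta^{r-1}$ and of the differences $g_j^r-g_i^r$, $j\in N_i^c$. By (\ref{blind}), $g_i^r$ is uncorrelated with each of these differences. The variables are jointly Gaussian, so $g_i^r$ is independent of $(\eta^1,\ldots,\eta^{r-1},\alpha_i^r)$. Consequently $S_r=\delta\sum_{s\le r}\sum_ig_i^s\alpha_i^s$ is a martingale, and
\[
\mathbf ES_\ell^2\le N\delta^2\sum_{i=1}^N|v_i|^2\,\mathbf E\sum_{r=1}^\ell(\alpha_i^r)^2\le c\delta^2
\]
by the Cauchy--Schwarz inequality and (\ref{budget}). Here and below, $c$ denotes constants independent of $\delta$ and $\omega$.

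\emph{Step 5. Choice of a realization.} Consider the event
\[
\frac{\bar L}2\le\delta^2\sum_{r=1}^\ell\|g^r\|_m^2\le2\bar L,\qquad
\max_{r\le\ell}\|g^r\|_m\le\delta^{-1/2},\qquad
\max_{r\le\ell}|S_r|\le\delta^{1/2}.
\]
By the law of large numbers, the Gaussian tail bound and Doob's inequality, its probability tends to one as $\delta\to0$, uniformly in $\omega$. On this event, $\J\ge c_0\bar L/2=L$ by (\ref{equiv}), and
\[
W_1+\dots+W_r\le2\bar L\varepsilon+\delta^{1/2}=E/2+\delta^{1/2},\qquad r\le\ell .
\]
By (\ref{force}) and (\ref{budget}), the absolute powers of all edges integrate over one probing phase to at most $c(\delta^2\|g^r\|_m^2+\delta\|g^r\|_m)\le c\delta^{1/2}$. The same bound holds for the amounts $\beta$.

Thus, up to an error which tends to zero as $\omega\to\infty$, the work accumulated at the end of round $r$ is $W_1+\dots+W_r$ on $e_0$ and zero on the other edges, and within a round it changes by at most $c\delta^{1/2}$. Choose first $\delta$ small, then $\omega$ large, and then a realization in the event. Condition (\ref{passive}) holds with the constant $E/2+E/(2N)$ on $e_0$ and $E/(2N)$ on each of the other $N-1$ tree edges. The process belongs to $\Xi(E)$, and $L$ was arbitrary. \hfill$\Box$

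\subsection{Undamped masses: delayed communication and constant springs}

One might try to repair a graph by relaying measurements. For the agents (\ref{mass}), any delay in doing so removes the benefit.

\begin{corollary}\label{cor}
For the agents (\ref{mass}), Theorem~\ref{T1}(b) remains true if every follower also receives all differences $x_j(t-\tau)-x_l(t-\tau)$, where $\tau>0$ is any fixed delay.
\end{corollary}

\emph{Proof: } By Remark~\ref{rem:mass}, the probing phase can be made shorter than $\tau$. The additional data received during that phase in round $r$ then depend only on $\eta^1,\ldots,\eta^{r-1}$, and Step~4 is unchanged. \hfill$\Box$

\medskip
The forces in the proof of Theorem~\ref{T1}(b) use the full freedom of (\ref{passive}). Against linear protocols, ordinary springs are enough. We allow the dynamic part of the protocol to be centralized:
\begin{equation}\label{dyn}
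u_i=H_i(t)\eta+\sum_{j\in N_i^c}K_{ij}(t)(x_j-x_i),\qquad
\dot\eta=F(t)\eta+\sum_{j=1}^NG_j(t)(x_0-x_j),\qquad\eta(0)=0 .
\end{equation}
Here $\eta$ is finite-dimensional. The coefficients are measurable and locally bounded, and may depend on the history of $\rho$. This class contains observer-based protocols which exchange their internal states.

\begin{theorem}\label{T2}
Consider the agents (\ref{mass}), and suppose $\Gc$ is not dissipative. For every protocol (\ref{dyn}) and every admissible $\rho$, there is an initial state with all $q_i(0)=0$ for which $\J$ is unbounded over all horizons and all couplings by constant positive springs which join the agents, in some order, along a path.
\end{theorem}

\emph{Proof: } Let $k_{ij}(t)$ be the velocity gain in $K_{ij}(t)$. Fix $T>0$, and for $\zeta\in\Z$ with $\|\zeta\|_m=1$ put
\[
I(\zeta)=\int_0^T\exp\Big(-\int_0^t\Psi_{k(s)}(\zeta)\,ds\Big)dt .
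\]
The Gram matrix of a normalized blind configuration is a convex combination of matrices $\zeta\zeta'$ with such vectors $\zeta$. By (\ref{blind}), the same combination of the values $\Psi_{k(s)}(\zeta)$ is zero for each $s$. By Jensen's inequality, $I(\zeta)\ge T$ for one of these vectors. After a small perturbation, $\zeta$ has distinct entries and $I(\zeta)\ge T/2$.

Order the agents so that $\zeta_{i_0}<\dots<\zeta_{i_N}$, and join $i_l$ to $i_{l+1}$ by a spring of stiffness $\omega^2\kappa_l$, where
\[
\kappa_l=-\frac{\sum_{s\le l}m_{i_s}\zeta_{i_s}}{\zeta_{i_{l+1}}-\zeta_{i_l}}>0 .
\]
The Laplacian $\mathcal L$ with weights $\kappa_l$ satisfies $(\mathcal L\zeta)_i=m_i\zeta_i$. The matrix $\mathrm{diag}\{m_i\}^{-1}\mathcal L$ is similar to a symmetric irreducible tridiagonal matrix, so its spectrum is simple. Its eigenvectors in $\Z$ form a basis $\zeta^1=\zeta,\zeta^2,\ldots,\zeta^N$, orthonormal for $\|\cdot\|_m$, with eigenvalues $\lambda_r^2$, where the $\lambda_r>0$ are distinct. The modal coordinates $\alpha_r=\sum_im_i\zeta_i^rq_i$ obey
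\[
\ddot\alpha_r+\big(\omega^2\lambda_r^2+a(\rho(t))\big)\alpha_r=\sum_i\zeta_i^ru_i .
\]

Set $w_r=e^{-\mathrm i\omega\lambda_rt}(\dot\alpha_r+\mathrm i\omega\lambda_r\alpha_r)$. Then $\dot\alpha_r=\mathrm{Re}(w_re^{\mathrm i\omega\lambda_rt})$ and $\alpha_r=O(|w_r|/\omega)$. The variables $(w,\bar w,\eta)$ satisfy a linear system whose coefficients are bounded on $[0,T]$ uniformly in $\omega\geq1$. Up to $O(1/\omega)$, each coefficient is a fixed bounded function times an exponential $e^{\mathrm i\omega\lambda t}$. By the Riemann--Lebesgue lemma and Gronwall's inequality, the terms with $\lambda\ne0$ drop out as $\omega\to\infty$. The solutions converge uniformly on $[0,T]$ to those of
\[
\dot w_r=-\tfrac12\Psi_{k(t)}(\zeta^r)\,w_r,\qquad\dot\eta=F(t)\eta .
\]
For $q(0)=0$ and $\dot q(0)=\zeta$ we obtain $\int_0^T\dot\alpha_1^2dt\to I(\zeta)/2$. By (\ref{equiv}), $\J\ge c_0T/5$ for large $\omega$.

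Finally, for each horizon and set of springs, $\sqrt{\J}$ is a seminorm of $\dot q(0)$. Since $T$ is arbitrary, $\J$ is unbounded for at least one vector of any fixed basis of $\Z$. \hfill$\Box$

\subsection{Which graphs are dissipative}

The orthogonality relation in (\ref{blind}) can be written as
\begin{equation}\label{pyth}
|v_j|^2=|v_i|^2+|v_j-v_i|^2,\qquad(j,i)\in\mathcal E^c .
\end{equation}
Thus $|v_i|$ does not increase along edges, and $v_i$ is constant on strongly connected components. The next lemma replaces the equations for the pinned followers by inequalities.

\begin{lemma}\label{lem:relax}
Let $v_1,\ldots,v_N$, not all zero, satisfy (\ref{pyth}) on the edges between followers, and put $\sigma=\sum_{i=1}^Nm_iv_i$. Suppose there are numbers $s_1,\ldots,s_N\ge0$ which do not increase along these edges, such that
\[
-v_i'\sigma-m_0|v_i|^2=s_i\qquad\text{for every pinned } i .
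\]
Then $\Gc$ is not dissipative.
\end{lemma}

\emph{Proof: } Write $s=\sum_U\lambda_U\mathbf 1_U$, where $\lambda_U>0$ and $U$ runs over the upper level sets of $s$ at its positive values. For an edge $(j,i)$ between followers, $i\in U$ implies $j\in U$. For each $U$, append to $v_i$ the coordinate
\[
\lambda_U^{1/2}\Big(m_0+\sum_{j\in U}m_j\Big)^{-1/2}\mathbf 1_U(i).
\]
This preserves (\ref{pyth}) between followers, and it lowers $-v_i'\sigma-m_0|v_i|^2$ by $s_i$ in total. With the new $\sigma$, the choice $v_0=-\sigma/m_0$ gives a blind configuration. \hfill$\Box$

\begin{theorem}\label{T3}
\begin{enumerate}
\item[(a)] For fixed $\Gc$ and follower masses, there is a \emph{critical leader mass} $\mu\in[0,\infty]$ such that $\Gc$ is dissipative if and only if $m_0>\mu$. If $\Gc$ is not rooted, then $\mu=\infty$. Otherwise $\mu$ is at most the total mass of the followers whose strongly connected component contains no pinned follower.
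\item[(b)] For every $d$ there is $N_d$ with the following property. If the agents are identical, $N\ge N_d$, all out-degrees are at most $d$, and every strongly connected component has at most $d$ nodes, then $\Gc$ is not dissipative.
\end{enumerate}
\end{theorem}

In particular, a rooted graph has $\mu=0$ if all followers are pinned, or if the graph among the followers is undirected or strongly connected.

\medskip
\emph{Proof: } (a) Take a blind configuration for the leader mass $m_0$. For $\tilde m_0<m_0$, Lemma~\ref{lem:relax} applies with $s_i=(m_0-\tilde m_0)|v_i|^2$. Also, (\ref{LMI}) persists under small changes of $m_0$. This proves the existence of $\mu$.

If $\Gc$ is not rooted, let $v_i=1$ on the unreachable followers and $v_i=0$ on the others, and apply the lemma with $s=0$. If $\Gc$ is rooted, any blind configuration can be scaled so that $|v_i|\le|v_0|=1$. Then
\begin{equation}\label{m0}
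m_0=-\sum_{i=1}^Nm_iv_i'v_0 .
\end{equation}
On a component with a pinned follower, $v_i'v_0=|v_i|^2\ge0$. Elsewhere $v_i'v_0\ge-1$. This gives the bound.

(b) Number the nodes so that the strongly connected components are intervals and all other edges point forward. Call the last index of a component a \emph{cut}. Any $d$ consecutive indices contain a cut.

Given a cut $l\ge1$, put $b_0=l$, and let $b_{r+1}$ be the first cut not below $9b_r+8$. Define $\Phi(l)=b_{d(l+1)+1}$, which is bounded in terms of $l$ and $d$. At most $d(l+1)$ edges leave $\{0,\ldots,l\}$, so some interval $(b_r,b_{r+1}]\subset(l,\Phi(l)]$ receives none of them.

Start from the first cut $l\ge1$ and iterate $\Phi$ a total of $d+1$ times, which is possible when $N\ge N_d$. There are at most $d$ pinned followers, so one of the resulting intervals $(l,\Phi(l)]$ contains none. For this $l$ and the corresponding $r$, set
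\[
v_i=(8,0)\ \text{on }[1,l],\qquad v_i=(2,2\sqrt3)\ \text{on }(l,b_r],\qquad v_i=(-1,\sqrt3)\ \text{on }(b_r,b_{r+1}],
\]
and $v_i=0$ afterwards. Then (\ref{pyth}) holds between followers. The first coordinate of $\sigma$ is at most $8b_r-(8b_r+8)=-8$. Pinned followers lie in $[1,l]$ or have $v_i=0$. Lemma~\ref{lem:relax} therefore applies with $s$ a nonnegative multiple of $\mathbf 1_{[1,l]}$. \hfill$\Box$

\medskip
The number $N_d$ produced by this proof is very large. For directed chains, the architecture used in \cite{CU}, much more can be said.

\begin{theorem}\label{T4}
Let the followers have unit mass, let the edges between them be $(i-1,i)$, $2\le i\le N$, and let follower $1$ be pinned.
\begin{enumerate}
\item[(a)] Suppose no other follower is pinned. For $m_0=1$, the graph is dissipative if and only if $N\le10$. Moreover, $N-7\sqrt N-2\le\mu\le N-1$.
\item[(b)] For any set of pinned followers, let $\mathcal H$ be the sum of $1/i$ over the unpinned followers $i$. There are absolute constants $c_1,c_2>0$ such that $\mu\ge c_1\mathcal H-c_2$. If no two consecutive followers are unpinned, then also $\mu\le\mathcal H/2$.
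\end{enumerate}
\end{theorem}

\begin{remark}
With $N_p$ pinned followers, $\mathcal H\ge\log\frac{N+1}{N_p+1}$. By (b), a dissipative chain of identical agents has $N_p\ge cN$ for an absolute constant $c>0$. Also, any periodic pinning pattern which omits some followers fails for large $N$.
\end{remark}

\emph{Proof: } (a) The vectors $v_1,\ldots,v_7$ given by
\begin{equation}\label{spiral}
(250,0),\ (125,125),\ (50,150),\ (-20,140),\ (-60,120),\ (-90,90),\ (-108,36)
\end{equation}
satisfy $v_i'(v_{i-1}-v_i)=0$. For $N=11$, put $v_8=\dots=v_{11}=v_7$. The first coordinate of $\sigma$ is $-285$, so $s_1=250\cdot35>0$ and Lemma~\ref{lem:relax} applies. A blind configuration extends by zeros to longer chains. It therefore remains to exclude one for $N=10$.

Suppose one exists. Then $v_1\ne0$, and we take $|v_1|=1$. Since $v_1'v_0=1$, we have $v_1'\sum_{i=2}^{10}v_i=-2$. For the integers $\theta_i$ in the table, define $d_{10}=2\theta_{10}$, $\beta_{10}=1$ and
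\[
r_i=\theta_i/d_i,\qquad d_{i-1}=2\theta_{i-1}-\theta_ir_i,\qquad\beta_{i-1}=1+r_i\beta_i .
\]
The resulting rational numbers, rounded to three decimals, are
\[
\begin{array}{c|cccccccc}
i&10&9&8&7&6&5&4&3\\\hline
\theta_i&5&10&15&19&22&24&23&18\\
d_i&10&17.5&24.286&28.735&31.437&32.604&28.334&17.330\\
\beta_i&1&1.5&1.857&2.147&2.420&2.693&2.983&3.421
\end{array}
\]
They give $\beta_2>4.55$, $\theta_3r_3<18.7$ and $\sum_{i=3}^{10}\beta_i^2/d_i<1.93$. The recursions and the relations $v_i'v_{i-1}=|v_i|^2$ yield
\[
\sum_{i=3}^{10}d_i|v_i-r_iv_{i-1}|^2=\theta_3r_3|v_2|^2,\qquad
\sum_{i=2}^{10}v_i=\beta_2v_2+\sum_{i=3}^{10}\beta_i(v_i-r_iv_{i-1}).
\]
By the Cauchy--Schwarz inequality,
\[
v_1'\sum_{i=2}^{10}v_i\ge4.55\,|v_2|^2-\sqrt{1.93\cdot18.7}\,|v_2|\ge-\frac{1.93\cdot18.7}{4\cdot4.55}>-1.99,
\]
which is a contradiction.

The bound $\mu\le N-1$ follows from Theorem~\ref{T3}(a). For the lower bound we may assume $N>49$. Let $r=\lceil\sqrt N\rceil$, and take $v_i=\big(e^{\mathrm i\pi/r}\cos\frac\pi r\big)^{\min(i-1,r)}$ in the complex plane. Since $\cos^r\frac\pi r\ge1-\frac{\pi^2}{2r}$,
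\[
-v_1'\sigma\ge N-2r-\frac{\pi^2N}{2r}\ge N-7\sqrt N-2,
\]
and Lemma~\ref{lem:relax} applies.

\medskip
(b) We begin with the upper bound. Take a blind configuration with $|v_0|=1$, and let $\delta_i=|v_i-v_{i-1}|$. Pinned followers have $v_i'v_0=|v_i|^2$. An unpinned follower has a pinned predecessor, so $v_i'v_0\ge|v_i|^2-\delta_i$. By (\ref{pyth}), $\sum_{i\ge1}|v_i|^2\ge\sum_i(i-1)\delta_i^2$. Hence (\ref{m0}) gives, with sums over the unpinned followers,
\[
m_0\le\sum\big(\delta_i-(i-1)\delta_i^2\big)\le\sum\frac1{4(i-1)}\le\frac{\mathcal H}2 .
\]

For the lower bound, define the \emph{defects} of a vector sequence $w_1,\ldots,w_N$ by $\mathcal D_l(w)=w_l'(w_l-w_{l-1})$, $l\ge2$. Defects add under orthogonal direct sums. We first construct sequences $w^{l,+}$ for $l\ge2$ and $w^{l,-}$ for $l\ge l_0$ with these properties: they sum to zero, vanish after index $l$, satisfy $|w_i|^2\le C_0$, and have $\mathcal D_l=\pm1$ and no other nonzero defect. Here $l_0\ge6$ and $C_0$ are absolute constants.

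For $w^{l,+}$ take $\sqrt{(l-1)/l}\,\big({-\frac1{l-1}},\ldots,-\frac1{l-1},1,0,\ldots,0\big)$. For $w^{l,-}$, write $l=n_1+n_2+24$ with $\kappa=48(n_1-1)/n_2\in[6,12]$, which is possible for all large $l$. Consider the planar sequence
\[
\underbrace{(48,0)}_{n_1\text{ times}},\ (24,24),\ (0,24),\ (-12,12),\ \underbrace{(-\kappa,0)}_{n_2\text{ times}},\ \underbrace{(-3,-3)}_{19\text{ times}},\ (-2,-2),\ (-1,-1).
\]
It sums to zero. Its only possibly nonzero defects are $-\kappa(12-\kappa)$, $18-3\kappa$, $-4$ and $\mathcal D_l=-2$. The first three are bounded and nonpositive. Cancel them by direct sums with multiples of the sequences $w^{j,+}$, and divide by $\sqrt2$.

Now put $C_1=2+5C_0$ and $\varepsilon=1/(4C_1)$. Let $h_l=\varepsilon/l$ for unpinned $l\ge l_0$, let $h_l=0$ otherwise, and let $H_i=\sum_{l\ge i-1}h_l^2$. Let $\mathcal T$ be the compact convex set of nonincreasing sequences $\tau$ with $0\le\tau_i\le C_1H_i$. Each $\tau\in\mathcal T$ satisfies $\tau_1\le\varepsilon$ and
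\[
\tau_{l-1}\le C_1\varepsilon^2/(l-3)\le\varepsilon/l\qquad\text{for }l\ge l_0 .
\]
Consider the scalar sequence $\pi=\tau-h$. If $h_l=h_{l-1}=0$, then $\mathcal D_l(\pi)=-\tau_l(\tau_{l-1}-\tau_l)\le0$. Otherwise $l\ge l_0$ and $|\pi_l|,|\pi_{l-1}|\le\max(h_l,h_{l-1})$, so $|\mathcal D_l(\pi)|\le2(h_l^2+h_{l-1}^2)$. It follows that
\[
\sum_{l\ge i}|\mathcal D_l(\pi)|\le\tau_i\tau_1+4H_i\le5H_i,\qquad\pi_i^2\le\tau_i^2+h_i^2\le2H_i .
\]
Let $v$ be the direct sum of $\pi$ and of the sequences $|\mathcal D_l(\pi)|^{1/2}w^{l,\pm}$, with signs chosen to cancel all defects. By (\ref{pyth}), $|v_i|^2$ is nonincreasing, and the last display gives $|v_i|^2\le C_1H_i$. Thus $\tau\mapsto(|v_i|^2)_i$ is a continuous map of $\mathcal T$ into itself. By Brouwer's theorem it has a fixed point.

At this fixed point, let $v_0$ be the unit vector of the coordinate $\pi$. Every pinned follower has $v_i'v_0=\tau_i=|v_i|^2$, and $\sum_{i\ge1}v_i=(\sum_i\pi_i)v_0$. Moreover,
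\[
\sum_i\tau_i\le C_1\sum_l(l+1)h_l^2\le\frac12\sum_lh_l .
\]
Unless $h=0$, we have obtained a blind configuration for $m_0=-\sum_i\pi_i\ge\frac12\sum_lh_l$. In either case $\mu\ge\frac\varepsilon2\big(\mathcal H-\sum_{l<l_0}1/l\big)$. \hfill$\Box$

\section{Example}\label{sec:example}

The example in \cite{CU} consists of $21$ equal masses of the form (\ref{mass}), coupled along a ring. The followers communicate over a directed chain, and followers $1$, $8$, $12$ and $15$ are pinned. A common factor in the masses does not affect dissipativity, so we take $m_i=1$.

Let $v_1,\ldots,v_7$ be as in (\ref{spiral}), and put
\[
v_8=\dots=v_{15}=(-36,-36),\qquad v_{16}=\dots=v_{19}=(-36,0),\qquad v_{20}=(-18,18).
\]
Then (\ref{pyth}) holds along the chain and $\sigma=(-303,391)$. The numbers in Lemma~\ref{lem:relax} are $s_1=13250$ and $s_8=s_{12}=s_{15}=576$. They are positive and nonincreasing, so the graph is not dissipative. By Theorem~\ref{T1}(b), no protocol on this graph has a guaranteed cost for all passive couplings on the ring. This does not conflict with the design in \cite{CU}, where the spring and damper constants are bounded by $0.1$.

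One more measurement changes the answer. Add the edge $(20,1)$. Give weight $16$ to the twenty edges of the resulting cycle, weight $1$ to the edge $(0,1)$, and weight $0$ to the other pinning edges. Write $\delta_l=\zeta_{l+1}-\zeta_l$, with $\zeta_{21}=\zeta_1$. On $\Z$,
\[
\Psi_k(\zeta)=21\zeta_1^2+\zeta_1\sum_{l=1}^{20}(10.5-l)\delta_l+8\sum_{l=1}^{20}\delta_l^2 .
\]
This form is positive definite, because $\sum_l(10.5-l)^2=665<4\cdot21\cdot8$. By Theorem~\ref{T1}(a) and Remark~\ref{rem:mass}, a sufficiently large multiple of
\[
u_i=\sum_{j\in N_i^c}k_{ij}\big(q_j-q_i+\dot q_j-\dot q_i\big)
\]
solves Problem~\ref{prob}. The same constant gains work for every interconnection graph, for springs and dampers of any strength, and for any rate of parameter variation.

\section{Conclusions}\label{sec:concl}

For feedback passive agents with collocated control which are not strictly passive on their own, and for connected interconnection graphs, guaranteed cost tracking under all reciprocal passive couplings is decided by one LMI on the communication graph and the masses. Whenever any causal protocol based on relative measurements solves this problem, a static linear one does. The spanning tree condition is sufficient for a heavy leader, but among identical agents one-way communication is subject to sharp limits.

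When the control is not collocated with the couplings, only sufficiency has been proved. It also remains open whether a nonlinear adaptive protocol can guarantee a finite worst-case cost on a non-dissipative graph when the couplings are known to be constant springs.

\end{document}
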